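# Learning Shuffle Ideals without Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many queries are needed to learn a shuffle ideal when all queries must be chosen before any answer is seen. Consider ideals with at most $m$ generators, whose lengths are at most $n$ and differ by at most $\Delta$. For $2\le m\le n$, the logarithm of the optimal number of membership queries is shown to be
$$\Theta\bigl(\min\{n,\ m\Delta+m\log(2n/m)\}\bigr).$$
Thus polynomially many queries suffice exactly when $m$ is bounded and $\Delta=O(\log n)$. From five generators on, contrastive examples under the shortlex distance do not improve this order.

The upper bound comes from a sharp estimate of the probability that a given word appears before its competitors as a scattered subword of a random sequence. The lower bound rests on a dichotomy: a query that preserves a small lead for a long time must be almost periodic, and periodic queries cannot tell certain short words apart.

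## 1 Introduction

In learning from membership queries [2], a learner identifies an unknown language by asking whether words of its choice belong to it. Usually each query depends on earlier answers. When queries are slow experiments that can be run in parallel, one would rather submit them all at once. Such *non-adaptive* learning is well understood for monotone properties of sets, where it is governed by cover-free families [1,10].

The corresponding properties of words are the *shuffle ideals*. A shuffle ideal consists of the words that contain one of finitely many generators as a scattered subword. Mousawi, San Pietro, and Zilles [12] showed that polynomially many membership queries suffice for ideals with exactly two generators, but not for ideals with exactly three. They also considered *contrastive queries* [11], whose answers include a nearest word of opposite label. Under the shortlex distance, $O(m^2)$ of these identify $m$ generators of equal length.

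These learners are highly adaptive. Having found a set $W$ of generators, the membership learner builds a $(\Sigma^n\setminus W)$-*universal set*: a set of words that avoid $W$ and jointly contain all words of length $n$ that avoid $W$. Like the nearly universal words of Fleischmann et al. [8], such a set is tailored to $W$ letter by letter. We ask whether this is necessary. Can one small set of words contain a universal set for every $W$ at once? More generally, what does it cost to learn shuffle ideals non-adaptively?

We determine this cost, up to a constant factor in the exponent, in terms of three parameters: the number $m$ of generators, their maximal length $n$, and the maximal difference $\Delta$ between their lengths. For fixed $m$, we show that $O(2^{m\Delta}n^{m/2+2})$ queries suffice. With the square of this number, the generators can be recovered in time polynomial in the number of queries. The proof studies a race in which random letters are drawn and each word waits to appear as a scattered subword. A word of length $n$ finishes strictly before $m$ other words of that length with probability at least $(4\sqrt n)^{-m}$, and the exponent $m/2$ is optimal.

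On the negative side, two generators of unrestricted lengths already require exponentially many non-adaptive queries. The harder case is that of equal lengths. For sets, a one-line argument shows that $\binom{n+m}{m}$ queries are needed to separate every $n$-set from any $m$ others. Our upper bound shows that the analogous statement for words is false. We nevertheless prove a lower bound of $(2n/m)^{\Omega(m)}$, by showing that a query which keeps one competitor narrowly behind is almost periodic, and is therefore blind to a second competitor. A second part of the paper extends the lower bounds to contrastive queries.

Earlier work on learning shuffle ideals from random examples [3,4] concerns a single generator. String reconstruction from subsequence queries [13] tests containment in the opposite direction and is adaptive. Races between words are classical for contiguous occurrences [9]. For scattered occurrences, all words of equal length have the same waiting-time distribution [5], but this alone does not bound the chance of winning. Our use of random sampling follows the standard construction of cover-free families. The periodic case of the lower bound is close in spirit to Eppstein's short reset words for automata that preserve a cyclic order [6].

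In sum, for a fixed number $m\ge3$ of generators, adaptivity does not move the boundary of polynomial learnability from membership queries. For two generators, and for contrastive learning of many generators of equal length, it gives an exponential advantage.

## 2 Preliminaries

The alphabet $\Sigma$ has a fixed size $q\ge2$, on which implied constants may depend. It is totally ordered, with least letter $a$ and greatest letter $b$. The empty word is $\varepsilon$, and $\log$ has base 2.

### 2.1 Shuffle Ideals

We write $u\sqsubseteq x$, and say that $x$ *contains* $u$, if $u$ is a scattered subword of $x$. A word *avoids* a set $W$ if it contains no member of $W$. For a finite non-empty $U\subseteq\Sigma^+$, the shuffle ideal $SI(U)$ is the set of words that contain a member of $U$. Its *generators* are its $\sqsubseteq$-minimal words. They form a subset of $U$.

The *remainder* $u/x$ is obtained from $u$ by removing the longest prefix that $x$ contains. We use two elementary facts:
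$$u\sqsubseteq xy\iff u/x\sqsubseteq y,\qquad\qquad xuy\sqsubseteq xvy\iff u\sqsubseteq v. \tag{1}$$

Let $\mathcal L(n,m,\Delta)$ be the class of shuffle ideals with at most $m$ generators, whose lengths are at most $n$ and differ by at most $\Delta$.

### 2.2 Non-Adaptive Query Learning

A *non-adaptive learner* for a class fixes a finite set of queries, receives the answers, and must then output the target. The answer to a *membership query* $x$ says whether $x$ lies in the target. Let $N(n,m,\Delta)$ be the least number of membership queries of a non-adaptive learner for $\mathcal L(n,m,\Delta)$. A bound on the generator length is unavoidable, since finitely many answers distinguish only finitely many languages. Our lower bounds allow queries of any length and unlimited computation.

The answer to a *contrastive query* $x$ also includes a word of opposite label at minimum distance from $x$. The oracle may break ties arbitrarily. We use the shortlex distance of [12]:
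$$d_{\rm slex}(x,y)=\begin{cases}\bigl||x|-|y|\bigr|&\text{if }|x|\ne|y|,\\ |\mathrm{idx}(x)-\mathrm{idx}(y)|\,/\,q^{|x|}&\text{if }|x|=|y|,\end{cases}$$
where $\mathrm{idx}$ is the lexicographic rank among words of the same length. Let $N_{\rm slex}(n,m,\Delta)$ be the corresponding number of non-adaptive contrastive queries. Clearly $N_{\rm slex}\le N$.

Both our upper and our lower bounds use the following notion.

**Definition 1.** An *$(n,m,\Delta)$-contest* is a pair $(v,W)$ with $v\in\Sigma^{\le n}$, $W\subseteq\Sigma^{\le n}$, and $|W|\le m$, such that $v$ avoids $W$ and $|w|\ge|v|-\Delta$ for all $w\in W$. The members of $W$ are the *opponents*. We say that $v$ *beats $W$ in* a finite or infinite word $s$ if some finite prefix of $s$ contains $v$ and avoids $W$.

## 3 Learning Shuffle Ideals from Non-Adaptive Membership Queries

We begin with a version of universal sets that does not depend on the forbidden words.

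**Definition 2.** A set $S\subseteq\Sigma^*$ with $\varepsilon\in S$ is *$(n,m,\Delta)$-oblivious* if, for every $(n,m,\Delta)$-contest $(v,W)$, some word in $S$ contains $v$ and avoids $W$.

In particular, if $W$ consists of at most $m$ words with lengths between $n-\Delta$ and $n$, then the words of $S$ that avoid $W$ form a $(\Sigma^n\setminus W)$-universal set.

Algorithm 1 recovers a target $L$ from the answers to all queries $xy$ with $x,y\in S$. We say that a word $r$ *passes at* $x\in S$ if $xy\in L$ for every $y\in S$ that contains $r$. This can be checked from the answers.

> **Algorithm 1.** Recovering the generators from right to left.
>
> 1. Set $R_0=\{\varepsilon\}$.
> 2. For $j=1,\dots,n$:
>    - Let $X_j$ be the set of $x\in S$ at which no word of $\bigcup_{i<j-\Delta}R_i$ passes.
>    - Call $r\in\Sigma R_{j-1}$ *accepted at* $x\in X_j$ if $r$ passes at $x$, and no word obtained by deleting one letter of $r$ does.
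>    - Let $R_j$ be the set of words accepted at some $x\in X_j$.
> 3. Output all words that were accepted at $\varepsilon$.

The following lemma is proven in the appendix.

**Lemma 1.** *Let $S$ be a finite $(n,m,\Delta)$-oblivious set.*

1. *Any two distinct languages in $\mathcal L(n,m,\Delta)$ differ on a word of $S$. Hence $N(n,m,\Delta)\le|S|$.*
2. *For every target in $\mathcal L(n,m,\Delta)$, Algorithm 1 outputs the set of generators, in time polynomial in $n$, $m$, and the total length of the words in $S$.*

To obtain small oblivious sets, we show that $v$ has a fair chance of beating $W$ in a random word. After a prefix $x$ has been drawn, we say that a word $u$ *expects* the first letter of $u/x$, and that this letter *advances* $u$.

It is useful to allow a bias towards $v$. For $0<\theta\le1$, put $\lambda=1/(1+(q-1)\theta)$. The *$\theta$-race* draws letters until $v$ is complete. The letter expected by $v$ has probability $\lambda$, and every other letter has probability $\theta\lambda$. Thus the $1$-race draws uniformly.

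**Lemma 2.** *Let $h(k,d)\in[0,1]$, for integers $k,d\ge0$, be non-increasing in $k$ and non-decreasing in $d$. Suppose that $h(k,0)=0$, $h(n,1)>0$, and*
$$h(k-1,d+1)+\theta\,h(k,d-1)\ge(1+\theta)\,h(k,d)\qquad(k,d\ge1). \tag{2}$$
*Then, for every $(n,m,\Delta)$-contest $(v,W)$, the word $v$ beats $W$ in the $\theta$-race with probability at least $\bigl(2^{-\Delta-1}h(n,1)\bigr)^m$.*

*Proof.* After the prefix $x$, let $k=|v/x|$, and call $d_w=|w/x|-k$ the *lead* over $w$. An opponent is *pending* as long as this lead has never been positive, and *overtaken* afterwards. The race *fails* if a letter advances a pending opponent without advancing $v$, or reduces the lead over an overtaken opponent to $0$.

Before failure, no opponent is complete. An overtaken opponent has $|w/x|\ge k+1$. A pending opponent has advanced only together with $v$, so its matched prefix is a scattered subword of $v$, and $v$ avoids $W$. It therefore suffices to bound the probability of not failing.

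Define $\Phi=0$ after failure, and $\Phi=\prod_{w\in W}\varphi_w$ before failure, where
$$\varphi_w=\begin{cases}2^{d_w-1}h(n,1)&\text{if $w$ is pending,}\\ h(k,d_w)&\text{if $w$ is overtaken.}\end{cases}$$
Then $0\le\Phi\le1$, and initially $\Phi\ge(2^{-\Delta-1}h(n,1))^m$.

Consider a step before failure in which $v$ expects $c$. If $w$ also expects $c$, then drawing $c$ does not decrease $\varphi_w$, and other letters leave it unchanged.

Suppose instead that $w$ expects $c_w\ne c$. Drawing $c$ multiplies $\varphi_w$ by some $1+\alpha_w$, drawing $c_w$ multiplies it by some $1-\beta_w$, and other letters leave it unchanged. Here failure counts as the factor $0$. We have
$$0\le\beta_w\le1\qquad\text{and}\qquad\alpha_w\ge\theta\beta_w .$$
For overtaken $w$, this follows from monotonicity and (2). For pending $w$, we have $\beta_w=1$ and $\alpha_w\ge1$, where the case $d_w=0$ uses $h(k-1,1)\ge h(n,1)$.

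Now use $\prod(1+\alpha_w)\ge1+\sum\alpha_w$ and $\prod(1-\beta_w)\ge1-\sum\beta_w$, taken over opponents that do not expect $c$. The expected factor by which $\Phi$ changes is at least
$$\lambda\Bigl(1+\sum_w\alpha_w\Bigr)+\theta\lambda\sum_{c'\ne c}\Bigl(1-\sum_{w:\,c_w=c'}\beta_w\Bigr)=1+\lambda\sum_w(\alpha_w-\theta\beta_w)\ge1 .$$
So $\Phi$ is a bounded submartingale. The race ends almost surely, and the probability of not failing is at least the expected final value of $\Phi$. This is at least the initial value. ∎

**Theorem 1.** *Let $n,m\ge1$. For every $(n,m,\Delta)$-contest $(v,W)$, the word $v$ beats $W$ in a uniformly random infinite word with probability at least*
$$\pi:=\max\Bigl\{\bigl(2^{\Delta+2}\sqrt n\bigr)^{-m},\ \bigl(4^{\Delta+1}e\,(1+n/m)\bigr)^{-m}\Bigr\}.$$

*Proof.* For the first bound take $\theta=1$. For $d\ge1$, let $h(k,d)$ be the probability that a simple symmetric random walk started at $d$ makes $k$ upward steps before it hits $0$, and put $h(k,0)=0$. This function has the required monotonicity and satisfies (2) with equality. A walk from $1$ that stays positive for $2n$ steps makes at least $n$ upward steps. This event has probability $\binom{2n}{n}4^{-n}$ [7, Ch. III]. Hence $h(n,1)\ge1/(2\sqrt n)$, and Lemma 2 applies.

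For the second bound put $\eta=\sqrt{m/(n+m)}$, $\theta=1-\eta$, and $h(k,d)=1-\theta^d$. Again (2) holds with equality, and $h(n,1)=\eta$. Let $Q_\theta(x)$ be the probability that the $\theta$-race draws exactly the word $x$. Summing a geometric series for each letter of $v$ gives
$$\sum_x\frac{Q_\theta(x)^2}{Q_1(x)}=\Bigl(\frac{q\lambda^2}{1-q(q-1)\theta^2\lambda^2}\Bigr)^{|v|}=\Bigl(1-\frac{q-1}{q}\eta^2\Bigr)^{-|v|}\le\Bigl(1+\frac mn\Bigr)^{n}\le e^m .$$
Let $B$ be the event that $v$ beats $W$. By the Cauchy–Schwarz inequality and Lemma 2,
$$Q_1(B)\ge e^{-m}Q_\theta(B)^2\ge e^{-m}\bigl(4^{-\Delta-1}\eta^2\bigr)^m. \qquad∎$$

The exponent $m/2$ of $n$ in the first bound cannot be improved (see the appendix).

**Proposition 1.** *There is a constant $C$ such that, for all $n\ge2m$, some $(n,m,0)$-contest $(v,W)$ has $v$ beating $W$ in a uniformly random word with probability at most $(Cm/n)^{m/2}$.*

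Sampling now gives oblivious sets.

**Theorem 2.** *With $\pi$ as in Theorem 1, the prefixes of $O(nm/\pi)$ independent uniformly random words of length $O(n+\log(1/\pi))$ form an $(n,m,\Delta)$-oblivious set with probability at least $1-2^{-n}$. In particular, for fixed $m$ and $\Delta\le n$,*
$$N(n,m,\Delta)=O\bigl(2^{m\Delta}n^{m/2+2}\bigr).$$

*Proof.* Take words of length $\ell=\lceil q(2n+8\ln(2/\pi))\rceil$. Each letter advances $v$ with probability $1/q$. By the Chernoff bound, $v$ is incomplete after $\ell$ letters with probability at most $e^{-\ell/(8q)}\le\pi/2$. So $v$ beats $W$ in one sample with probability at least $\pi/2$.

There are at most $q^{(n+1)(m+1)}$ contests. By the union bound, $\lceil(2/\pi)((n+1)(m+1)\ln q+n)\rceil$ samples suffice. The last claim follows from Lemma 1. ∎

We turn to lower bounds. These require contests that are unlikely to be won in *any* fixed word.

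**Definition 3.** Consider a distribution on $(n,m,\Delta)$-contests $(v,W)$ over $\{a,b\}$ in which $W\ne\emptyset$ and no opponent is longer than $v$. It is *$\delta$-hard of type $(n,m,\Delta)$* if, for every $s\in\Sigma^*$, the probability that $v$ beats $W$ in $s$ is at most $\delta$.

When verifying hardness we may assume $s\in\{a,b\}^*$, since other letters advance no word.

**Lemma 3.** *Suppose there is a $\delta$-hard distribution of type $(n,m,\Delta)$. Then:*

1. *$N(n,m+1,\Delta)\ge1/\delta$.*
2. *For every $k\ge1$, there is a $\delta^k$-hard distribution of type $(kn,km,\Delta)$.*

*Proof.* (1) The languages $SI(W)$ and $SI(W\cup\{v\})$ are distinct members of $\mathcal L(n,m+1,\Delta)$. A query that distinguishes them contains $v$ and avoids $W$. Each query does so with probability at most $\delta$, and some query must always do so.

(2) Draw $(v_1,W_1),\dots,(v_k,W_k)$ independently, and put
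$$v=v_1\cdots v_k,\qquad W=\{v_1\cdots v_{i-1}\,w\,v_{i+1}\cdots v_k\mid 1\le i\le k,\ w\in W_i\}.$$
By the second fact in (1), this is a $(kn,km,\Delta)$-contest.

Suppose $v$ beats $W$ in $s$. Let $s_i$ be what follows the shortest prefix of $s$ that contains $v_1\cdots v_{i-1}$. Then $v_i$ beats $W_i$ in $s_i$. Otherwise, replacing $v_i$ by some $w\in W_i$ would give a word that is completed no later than $v$. Since $s_i$ depends only on the first $i-1$ draws, each of these $k$ events has conditional probability at most $\delta$. ∎

Our first hard distribution exploits a difference in length.

**Lemma 4.** *For every $\Delta\ge0$, there is a $2^{-\Delta-1}$-hard distribution of type $(2\Delta+1,1,\Delta)$.*

*Proof.* Write $\bar a=b$ and $\bar b=a$. Choose $w=c_0\cdots c_\Delta$ uniformly in $\{a,b\}^{\Delta+1}$, and put $W=\{w\}$ and
$$v=\bar c_0c_0\ \bar c_1c_1\cdots\bar c_{\Delta-1}c_{\Delta-1}\ \bar c_\Delta .$$
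Greedy matching shows that $v$ avoids $w$. Also, $v$ contains every word in $\{a,b\}^\Delta$.

Let a prefix $x$ of $s$ contain $v$ and avoid $w$. If $x$ began with $c_0$, it would contain $c_0v$, and hence $w$. So $s$ begins with $\bar c_0$, which determines $c_0$. If $\Delta\ge1$, the part of $x$ after the first $c_0$ contains $\bar c_1c_1\cdots\bar c_\Delta$ and avoids $c_1\cdots c_\Delta$. By induction, $s$ determines $w$. Thus at most one of the $2^{\Delta+1}$ contests is won in $s$. ∎

It follows that adaptivity is essential in the polynomial bound of [12, Theorem 2].

**Theorem 3.** *For $n\ge2$, learning the shuffle ideals with exactly two generators, both of length at most $n$, requires at least $2^{\lfloor n/2\rfloor}$ non-adaptive membership queries.*

*Proof.* Apply Lemma 4 with $\Delta=\lfloor n/2\rfloor-1$. The ideals $SI(\{w,v\})$ and $SI(\{w,v\bar c_\Delta\})$ are distinct, and each has exactly two generators. They differ only on words that contain $v$ and avoid $w$. Now argue as in Lemma 3(1). ∎

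For words of equal length, Lemma 4 gives only a constant factor per opponent. To gain a power of $n$, we describe a query by its action on the integers.

Let $A\subseteq\mathbb Z$ be unbounded above, and let $\rho(x)=\min\{y\in A\mid y\ge x\}$. Words over $\{a,b\}$ act on $\mathbb Z$ from left to right by
$$x\cdot b=x+1,\qquad x\cdot a=\rho(x).$$
All these maps are non-decreasing. For $g\ge0$, call $y$ a *$g$-defect* if $\rho(y+g)\ne\rho(y)+g$.

A *random $(K,M)$-word* is a word $b^{\ell_1}a\cdots b^{\ell_K}a$ with $\ell_1,\dots,\ell_K$ independent and uniform in $\{1,\dots,M\}$. Under such a word, the gap between two adjacent integers rarely becomes large, and rarely changes while it is small.

**Lemma 5.** *Let $P\ge2$, $K\ge1$, $M\ge KP^2$, and $x_0$ be integers. For a random $(K,M)$-word, put*
$$z_t=b^{\ell_1}a\cdots b^{\ell_t}a,\qquad x_t=x_0\cdot z_t,\qquad g_t=(x_0+1)\cdot z_t-x_t .$$
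*Let $\tau$ be the first $t$ with $g_t\ge P$, or $\infty$ if there is none. Then*
$$\Pr[\tau\le K]\le\frac2P\qquad\text{and}\qquad\sum_{t=0}^{K-1}\Pr[t<\tau,\ g_{t+1}\ne g_t]\le4P .$$
*Moreover, $g_{t+1}\ne g_t$ if and only if $x_t+\ell_{t+1}$ is a $g_t$-defect.*

*Proof.* With $y=x_t+\ell_{t+1}$, we have $g_{t+1}=\rho(y+g_t)-\rho(y)$. This gives the last claim.

Put $\gamma_t=g_t$ for $t<\tau$, and $\gamma_t=P$ otherwise. Let $\omega(y)=\min\{P,\rho(y+1)-\rho(y)\}$. This is $0$ for $y\notin A$. For $y\in A$, it is the distance to the next element of $A$, truncated at $P$. Hence $\omega$ sums to at most $M+P$ over any $M$ consecutive integers. For $t<\tau$ we have $\gamma_{t+1}\le\sum_{0\le i<g_t}\omega(y+i)$, so
$$\mathbb E[\gamma_{t+1}-\gamma_t\mid\ell_1,\dots,\ell_t]\le \gamma_tP/M\le1/K .$$
For $t\ge\tau$ the increment is $0$. Thus $\mathbb E\gamma_K\le2$, and Markov's inequality gives the first bound.

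For the second, let $\psi(\gamma)=\gamma(2P-\gamma)$. Then
$$\psi(\gamma_{t+1})-\psi(\gamma_t)=2(P-\gamma_t)(\gamma_{t+1}-\gamma_t)-(\gamma_{t+1}-\gamma_t)^2 .$$
Take expectations and sum over $t$. Since $\psi(\gamma_K)\ge0$, we obtain
$$\sum_{t=0}^{K-1}\mathbb E(\gamma_{t+1}-\gamma_t)^2\le\psi(1)+2P\le4P .$$
Finally, $t<\tau$ and $g_{t+1}\ne g_t$ imply $(\gamma_{t+1}-\gamma_t)^2\ge1$. ∎

We apply this lemma at two scales. At the small scale, it shows that a periodic query usually confuses two particular words.

**Lemma 6.** *Let $P\ge2$, let $A\ne\emptyset$ be periodic with least period $g<P$, and let $\sigma$ be a random $(P^4,P^6)$-word. With probability at least $1-8/P$, the words $\sigma\sigma b\sigma$ and $\sigma b\sigma\sigma$ act identically on $\mathbb Z$.*

*Proof.* Every word acts by a non-decreasing map that commutes with translation by $g$. Apply Lemma 5 with $K=P^4$, $M=P^6$, and any $x_0$. Then $0\le g_t\le g$, so $\tau=\infty$. The values $0$ and $g$ are absorbing.

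If $0<g_t<g$, then $g_t$ is not a period of $A$. Since $y\in A$ if and only if $\rho(y)=y$, some residue class modulo $g$ consists of $g_t$-defects. The gap therefore changes with conditional probability at least $\lfloor M/g\rfloor/M\ge1/(2P)$. Consequently
$$\frac K{2P}\Pr[0<g_K<g]\le\sum_{t=0}^{K-1}\frac1{2P}\Pr[0<g_t<g]\le4P,$$
so $\Pr[0<g_K<g]\le8/P^2$.

Take a union bound over $x_0=0,\dots,g-1$. With probability at least $1-8/P$, all differences $(x+1)\cdot\sigma-x\cdot\sigma$ lie in $\{0,g\}$. Then $\sigma$ maps $\mathbb Z$ into a single residue class $Z$ modulo $g$. Both $\sigma$ and $b\sigma$ map $Z$ into $Z$ and commute with translation by $g$. Hence both act on $Z$ as translations, and these commute. So $\sigma(\sigma)(b\sigma)$ and $\sigma(b\sigma)(\sigma)$ act identically. ∎

At the large scale, Lemma 5 shows that a query which preserves a small gap has few defects. Combining the two scales gives the main construction.

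**Lemma 7.** *For every integer $P\ge2$, there is a $(27/P)$-hard distribution of type $(2P^{26},2,0)$.*

*Proof.* Let $K=P^{12}$ and $M=P^{14}$. Independently choose

- a random $(K,M)$-word, with run lengths $\ell_t$ and prefixes $z_t$;
- a uniform $J\in\{0,\dots,K-1\}$;
- a random $(P^4,P^6)$-word $\sigma$.

Put $z=z_Jb^{\ell_{J+1}}$ and $W=\{w_1,w_2\}$, where
$$v=z\,\sigma\sigma b\sigma\,bb,\qquad w_1=b\,z\,\sigma\sigma b\sigma\,b,\qquad w_2=z\,\sigma b\sigma\sigma\,bb .$$
The three words have the same length, which is at most $K(M+1)+3P^4(P^6+1)+3\le2P^{26}$. A word containing $a$ does not commute with $b$, so $v\ne w_1$ and $v\ne w_2$. Thus $(v,W)$ is a contest.

Fix $s\in\{a,b\}^*$ and append $ababab\cdots$ to it. This cannot undo a win of $v$. Let $A$ be the set of all $j$ such that the $j$-th $b$ of $s$ is immediately followed by $a$. Suppose a word $u$ begins and ends with $b$ and has no two adjacent letters $a$. By induction, the leftmost embedding of $u$ in $s$ ends at the $(0\cdot u)$-th $b$. Hence $v$ beats $W$ only if
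$$0\cdot v<0\cdot w_1\qquad\text{and}\qquad0\cdot v<0\cdot w_2 .$$

Use the notation of Lemma 5 with $x_0=0$. If $g_J=0$, then $0\cdot w_1=0\cdot v-1$, and $v$ loses. So a win requires $g_J\ge1$. Put $y=0\cdot z=x_J+\ell_{J+1}$ and $D=4P^{10}$. Every win falls under one of three cases.

**Case 1: $\tau\le J$.** By Lemma 5, this has probability at most $2/P$.

**Case 2: $J<\tau$, and $[y,y+D]$ contains a $g_J$-defect.** Condition on $J=t$ and on $\ell_1,\dots,\ell_t$. Then $y$ is uniform in $I=[x_t+1,x_t+M]$. The fraction $\xi$ of $g_t$-defects in $I$ equals the conditional probability that $g_{t+1}\ne g_t$. The interval $[y,y+D]$ contains a defect lying in $I$ with probability at most $(D+1)\xi$. It extends beyond $I$ with probability at most $D/M$. Averaging and applying Lemma 5, this case has probability at most
$$\frac{(D+1)\,4P}{K}+\frac DM\le\frac{17}P .$$

**Case 3: $1\le g_J<P$, and $[y,y+D]$ contains no $g_J$-defect.** Write $g=g_J$. The set $A$ meets $[y,y+g-1]$, since otherwise $\rho(y)=\rho(y+g)$ and $y$ would be a defect. Define
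$$A'=\bigl(A\cap[y,y+g-1]\bigr)+g\mathbb Z .$$
For $x\in[y,y+D]$, the absence of defects gives $x\in A\iff x+g\in A$. So $A$ and $A'$ agree on $[y,y+D+g]$, and they define the same action of each letter on $[y,y+D]$.

Under $A'$, a letter $a$ moves a point by less than $P$. Each of the words $\sigma\sigma b\sigma$ and $\sigma b\sigma\sigma$ therefore moves $y$ by at most $3P^4(P^6+P)+1\le D$. Hence each has the same trajectory from $y$ under $A$ as under $A'$.

The set $A'$ and the condition defining this case do not depend on $\sigma$. By Lemma 6, we have $0\cdot v=0\cdot w_2$ with conditional probability at least $1-8/P$. So wins in this case have probability at most $8/P$.

The three bounds add up to $27/P$. ∎

We can now determine the cost of non-adaptive learning.

**Theorem 4.** *For all $2\le m\le n$ and $\Delta\ge0$,*
$$\log N(n,m,\Delta)=\Theta\bigl(\min\{n,\ m\Delta+m\log(2n/m)\}\bigr).$$

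*Proof.* Querying all of $\Sigma^{\le n}$ gives $\log N=O(n)$. Lemma 1 and Theorem 2 give $\log N=O(\log n+\log(1/\pi))$. By the second bound in Theorem 1, and since $m\log(2n/m)\ge\log(2n)$, this is $O(m\Delta+m\log(2n/m))$.

For the lower bound, note that $N$ is non-decreasing in each argument. It suffices to prove
$$\log N\ge\tfrac14\min\{n,\ m(\Delta+1)\}\qquad\text{and}\qquad\log N=\Omega\bigl(m\log(2n/m)\bigr). \tag{3}$$

For the first inequality, put
$$\Delta'=\min\{\Delta,\lfloor(n-1)/2\rfloor\},\qquad k=\min\{m-1,\lfloor n/(2\Delta'+1)\rfloor\}\ge1 .$$
Lemmas 3 and 4 give $\log N\ge k(\Delta'+1)$. If $\Delta'=\Delta$ and $k=m-1$, this is at least $m(\Delta+1)/2$. Otherwise it is at least $n/4$.

For the second, first let $m\ge3$. Put $k=\lfloor(m-1)/2\rfloor\ge m/4$ and $P=\lfloor(n/m)^{1/26}\rfloor$, so that $2kP^{26}\le n$. If $P\ge27^2$, then Lemmas 3 and 7 give
$$\log N\ge k\log(P/27)\ge\tfrac m8\log P=\Omega\bigl(m\log(2n/m)\bigr).$$
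If $P<27^2$, then $n/m$ is bounded, and the first inequality in (3) suffices. Finally, for $m=2$ we have $N\ge n$, because the class has at least $2^n$ members. ∎

**Corollary 1.** *Let $m$ and $\Delta$ be functions of $n$, with $2\le m\le n$. Then $\mathcal L(n,m,\Delta)$ is learnable from $n^{O(1)}$ non-adaptive membership queries if and only if $m=O(1)$ and $\Delta=O(\log n)$. In that case, suitable queries can be sampled, and their answers decoded, in polynomial time. For fixed $m\ge3$, the condition $\Delta=O(\log n)$ is necessary even for adaptive learners.*

*Proof.* The first two claims follow from Theorems 2 and 4 and Lemma 1. The proof of [12, Theorem 5] gives a class of ideals with three generators, of lengths $r$, $r$, and $2r-2$, that needs at least $\binom{2r-2}{r-1}-1$ adaptive queries. Take $r=\min\{\Delta+2,\lfloor n/2\rfloor+1\}$. ∎

## 4 Learning Shuffle Ideals from Non-Adaptive Contrastive Queries

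A contrastive example depends on the target, so the oracle performs some adaptive work on behalf of the learner. For instance, the single query $\varepsilon$ identifies an ideal with one generator [12]. Two additional generators, placed lexicographically on either side of the hidden one, remove this advantage.

**Lemma 8.** *If there is a $\delta$-hard distribution of type $(n,m,\Delta)$, then $N_{\rm slex}(n+4,m+3,\Delta)\ge1/\delta$.*

*Proof.* Put $f=abab$, $f^-=abaa$, and $f^+=abbb$. For a contest $(v,W)$ from the distribution, define
$$L=SI\bigl(Wf\cup\{vf^-,vf^+\}\bigr),\qquad L'=L\cup SI(\{vf\}).$$
Both languages lie in $\mathcal L(n+4,m+3,\Delta)$, and $vf\in L'\setminus L$ by (1). So a successful learner asks some query $x$ for which no answer is valid for both $L$ and $L'$. We show that $v$ beats $W$ in any such $x$. The lemma then follows as in Lemma 3(1).

First observe that $v$ beats $W$ in every $y\in L'\setminus L$. Indeed, the shortest prefix of $y$ containing $v$ is followed by a word containing $f$, so this prefix avoids $W$. This settles the case $x\in L'\setminus L$.

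In the other two cases, we choose a word $y\in L'\setminus L$ with $|y|=|x|$.

**Case 1: $x\notin L'$.** No nearest word of $L'$ lies in $L$, since it would give a common answer. If $L'$ had no word of length $|x|$, its nearest words would be its shortest words, and one of those lies in $L$. So a nearest word $y$ of $L'$ has length $|x|$ and lies outside $L$.

**Case 2: $x\in L$.** Let $y$ be a nearest word outside $L$. It has length $|x|$, because $a^{|x|}\notin L$. It lies in $L'$, since otherwise it would give a common answer.

Write $y=pcz$, where $p$ is the longest common prefix of $x$ and $y$, and $c\in\Sigma$. If $p$ contains $v$, then $v$ beats $W$ in $x$, because it does so in $y$.

Suppose that $p$ does not contain $v$, and put $r=v/(pc)$. The remainders of $vf$, $vf^-$, and $vf^+$ after $pc$ are $rf$, $rf^-$, and $rf^+$. In particular, $rf\sqsubseteq z$. Assume first that $y$ is lexicographically greater than $x$. Replacing $z$ by a smaller word of the same length then gives a word strictly closer to $x$.

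In Case 1, fix an embedding of $rf$ in $z$, and change the letter matched to the last $b$ of $f$ into $a$. The resulting word $z'$ is smaller than $z$ and contains $rf^-$. So $pcz'\in L'$, contradicting the choice of $y$.

In Case 2, let $w\in W$. The remainder $(wf)/(pc)$ is not contained in $z$, whereas $f$ is. This remainder therefore has $f$ as a suffix. Hence the remainder of every generator of $L$ contains both $a$ and $b$, and so $pca^{|z|}\notin L$. Since $z$ contains $b$, the word $a^{|z|}$ is smaller than $z$. This again contradicts the choice of $y$.

If $y$ is smaller than $x$, the argument is symmetric. In Case 1, change the letter matched to the third letter of $f$ into $b$, so that the result contains $rf^+$. In Case 2, use $b^{|z|}$. ∎

**Theorem 5.** *For all $5\le m\le n-2$ and $\Delta\ge0$,*
$$\log N_{\rm slex}(n,m,\Delta)=\Theta\bigl(\min\{n,\ m\Delta+m\log(2n/m)\}\bigr).$$

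*Proof.* The upper bound follows from Theorem 4. For at least three generators, both bounds in (3) were obtained from hard distributions. Use those distributions with $n-4$ and $m-2$ in place of $n$ and $m$, and apply Lemma 8. This substitution changes the asserted expression by at most a constant factor. ∎

In particular, take $\Delta=0$ and $m=n-2$. The adaptive learner of [12, Theorem 8] identifies the target with $O(n^2)$ contrastive queries, whereas every non-adaptive learner needs $2^{\Omega(n)}$.

## 5 Conclusions

A bounded number of generators, with lengths within $O(\log n)$ of each other, can be learned from polynomially many membership queries fixed in advance. Neither restriction can be relaxed. From five generators on, shortlex contrastive examples change the exponent by at most a constant factor.

The constants in the exponent remain open. For large fixed $m$ and equal lengths, the exponent of $n$ lies between roughly $m/52$ and $m/2$. Proposition 1 shows that the race estimate for uniform words is sharp, but other query distributions may do better. A second open problem is a deterministic polynomial-time construction of oblivious sets for fixed $m$.

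## References

1. Abasi, H., Bshouty, N.H., Mazzawi, H.: Non-adaptive learning of a hidden hypergraph. Theor. Comput. Sci. 716 (2018). arXiv:1502.04137
2. Angluin, D.: Queries and concept learning. Mach. Learn. 2 (1988)
3. Angluin, D., Aspnes, J., Eisenstat, S., Kontorovich, A.: On the learnability of shuffle ideals. J. Mach. Learn. Res. 14 (2013)
4. Chen, D.: Learning shuffle ideals under restricted distributions. In: NIPS (2014)
5. Chvátal, V., Sankoff, D.: Longest common subsequences of two random sequences. J. Appl. Probab. 12 (1975)
6. Eppstein, D.: Reset sequences for monotonic automata. SIAM J. Comput. 19 (1990)
7. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. 1, 3rd edn. Wiley (1968)
8. Fleischmann, P., Haschke, L., Huch, A., Mayrock, A., Nowotka, D.: Nearly $k$-universal words – investigating a part of Simon's congruence. In: DCFS (2022)
9. Guibas, L.J., Odlyzko, A.M.: String overlaps, pattern matching, and nontransitive games. J. Comb. Theory Ser. A 30 (1981)
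10. Kautz, W.H., Singleton, R.C.: Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory 10 (1964)
11. Mansouri, F., Simon, H.U., Singla, A., Chen, Y., Zilles, S.: Formal models of active learning from contrastive examples. arXiv:2506.15893 (2025)
12. Mousawi, S.M., San Pietro, P., Zilles, S.: Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820 (2026)
13. Skiena, S.S., Sundaram, G.: Reconstructing strings from substrings. J. Comput. Biol. 2 (1995)

## A Proofs Omitted from the Main Body

**Proof of Lemma 1.** (1) Let $L\ne L'$ be in the class, and let $v$ be a shortest word in their symmetric difference, say $v\in L\setminus L'$. Then $v$ is a generator of $L$, and it avoids the generator set $W$ of $L'$. If $w\in W$ is shorter than $v$, then $w\in L$. So $w$ contains a generator of $L$, and $|w|\ge|v|-\Delta$. Thus $(v,W)$ is a contest, and some word of $S$ lies in $L\setminus L'$.

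(2) Let $U$ be the generator set of the target $L$. For $x\in S$, put $L_x=\{y\mid xy\in L\}$, and let $\mu(x)$ be the least length of a word in $L_x$. By (1), every minimal word of $L_x$ has the form $u/x$ with $u\in U$, and is thus a suffix of a generator.

Every word of $L_x$ passes at $x$. Conversely, suppose that $r\notin L_x$ and $|r|\le\min\{n,\mu(x)+\Delta\}$. Then $(r,\{u/x\mid u\in U\})$ is a contest, so $r$ does not pass at $x$. Hence
$$r\text{ passes at }x\iff r\in L_x,\qquad\text{whenever }|r|\le\min\{n,\mu(x)+\Delta\}. \tag{4}$$

We prove by induction that $R_j$ is the set of length-$j$ suffixes of generators. This is clear for $j=0$, so let $j\ge1$.

If $\mu(x)<j-\Delta$, a shortest word of $L_x$ lies in $R_{\mu(x)}$ and passes at $x$. If $\mu(x)\ge j-\Delta$, then by (4) no word shorter than $j-\Delta$ passes at $x$. Therefore
$$X_j=\{x\in S\mid\mu(x)\ge j-\Delta\}.$$
By (4) again, a word of $\Sigma R_{j-1}$ is accepted at $x\in X_j$ exactly when it is a minimal word of $L_x$. So every word in $R_j$ is a suffix of a generator.

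Conversely, let $v=pr\in U$ with $|r|=j$. By induction, $r\in\Sigma R_{j-1}$. For $u\in U$, let $u'$ be the shortest prefix of $u$ with $u'\not\sqsubseteq p$ and $|u'|\ge|p|-\Delta$. It exists because $u$ itself has both properties. Then $(p,\{u'\mid u\in U\})$ is a contest, so some $x\in S$ contains $p$ and avoids every $u'$. For each $u\in U$ there are two possibilities.

- The word $p$ contains $u'$ without its last letter. Then $u/x=u/p$, and this word has length at least $|u|-|p|\ge j-\Delta$.
- It does not. Then minimality of $u'$ gives $|u'|-1<|p|-\Delta$, so $|u/x|\ge|u|-|u'|+1>j$.

Hence $x\in X_j$, and clearly $r\in L_x$. Suppose a proper scattered subword $r'$ of $r$ were in $L_x$. It would contain a remainder of the first kind, so $u\sqsubseteq pr'$ for some $u\in U$. This contradicts the minimality of $v$. Thus $r$ is accepted at $x$, which completes the induction.

Every word accepted at $\varepsilon$ is a generator. Conversely, a generator of length $j$ satisfies $\mu(\varepsilon)\ge j-\Delta$, so it is accepted at $\varepsilon$. Since $|R_j|\le m$, each round examines at most $qm$ candidates, and the time bound follows. ∎

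**Proof of Proposition 1.** Let $k=\lfloor n/m\rfloor-1\ge1$. Choose $z$ uniformly in $\{a,b\}^k$, and let $az$ race against $bz$ in a uniformly random word. For $az$ to win, the first letter drawn from $\{a,b\}$ must be $a$, which gives it a lead of $1$. The lead must never return to $0$, since the two remainders would then coincide.

Expose each letter of $z$ only when $az$ comes to expect it. While the lead is positive, the letter expected by $bz$ is already known. So each newly exposed letter differs from it with conditional probability $1/2$. After such a disagreement, the next letter that advances either word changes the lead. Every change of the lead is $+1$ or $-1$ with equal conditional probability.

A win therefore requires one of two events. Either fewer than $k/4$ of the $k$ exposures are disagreements, or a simple symmetric random walk from $1$ stays positive for $k/4$ steps. Their probabilities are $e^{-\Omega(k)}$ and $O(k^{-1/2})$. Hence, for some fixed $z$, the word $az$ wins with probability $O(k^{-1/2})$.

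Concatenate $m$ copies of this contest as in Lemma 3(2). The result is an $(n,m,0)$-contest. The part of a uniformly random word that follows the completion of a block is again uniformly random and independent of the past. So the winning probability is at most $(Cm/n)^{m/2}$ for a constant $C$. ∎
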